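\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\begin{document}
\title{The $L_1$ restricted eigenvalue and the limits of penalized LAD regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $k$ sparse linear model with $n$ observations, $p\ge n$ variables, and a fixed design that is nearly isometric on the usual restricted cone. Let $\rho=\sqrt{k\log p/n}\to0$. Wang (2012) stated that the $L_1$ penalized least absolute deviation estimator has error $O(\rho)$, even for Cauchy noise, once the $L_1$ restricted eigenvalue $\kappa$ exceeds a multiple of $\rho$. We disprove this and find the correct rates for $\kappa$ between a large multiple of $\rho$ and a small constant. The worst case error of that estimator is of order $\rho/\kappa^2$, already for Gaussian noise. For Cauchy noise and $\log p=O(\log(n/k))$, the minimax error is of order $\rho/\kappa$.

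Two conditional results concern computation. Suppose negative spike sparse PCA with a nonnegative direction is hard. Then under Cauchy noise no polynomial time estimator lowers the exponent $2$, when $\kappa=k^{-\alpha}$, $0<\alpha<1/2$, and $n,p$ are large enough powers of $k$. Suppose instead that learning with errors is hard. Then for $k$ a small power of $n$, there are nearly isometric designs on which Cauchy noise permits error $n^{-1/2+\epsilon}$, but polynomial time estimators cannot reach $n^{-\epsilon}$.
\end{abstract}

\section{Introduction}

Sparse regression with Gaussian noise is well understood when the design is close to an isometry on sparse vectors. This paper asks what such a design can guarantee when the noise has heavy tails. Consider the model
\[
Y=X\beta+z,
\]
where $X$ is a fixed $n\times p$ matrix with rows $x_i'$ and columns of length $\sqrt n$. The vector $\beta$ is $k$ sparse, that is, it has at most $k$ nonzero coordinates. Throughout,
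\[
p\ge n,\qquad \rho=\sqrt{k\log p/n}\to0 .
\]
For standard Gaussian noise, the lasso has $L_2$ error $O(\rho)$ under a restricted eigenvalue condition \cite{BRT}. For heavy tailed noise, Wang \cite{W} studied the $L_1$ penalized least absolute deviation ($L_1$ PLAD) estimator
\[
\hat\beta_\lambda\in\arg\min_\gamma\ \|Y-X\gamma\|_1+\lambda\|\gamma\|_1,
\]
with default penalty $\lambda_0=2c_*\sqrt{n\log p}$ for a constant $c_*>1$. The errors are independent and continuous, and for some unknown $a>0$ they satisfy
\begin{equation}\label{scale}
\max\{P(z_i\ge t),\,P(z_i\le -t)\}\le\frac1{2+at},\qquad t\ge0 .
\end{equation}
This covers the Gaussian law and the Student laws $t_\nu$ with $\nu\ge1$. The case $\nu=1$ is the Cauchy law.

The analysis in \cite{W} involves an $L_1$ restricted eigenvalue $\kappa$, which is a lower bound for $\|Xh\|_1/(n\|h\|_2)$ over a cone of nearly sparse vectors. Theorem 1 of \cite{W} requires only that $\kappa$ exceed a multiple of $\rho$, and its error bound $O(\rho/a)$ does not contain $\kappa$. We show that no estimator has this guarantee. Our lower bounds all use designs whose $L_2$ restricted eigenvalues are as close to ideal as we wish. For $C\rho\le\kappa\le\kappa_0$, with $C$ large and $\kappa_0$ small, the results are as follows.

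(1) For Cauchy noise and $\log p=O(\log(n/k))$, the minimax rate is $\rho/\kappa$. It is attained by an estimator that knows $k$ but not the noise law.

(2) The worst case rate of $\hat\beta_{\lambda_0}$ is $\rho/\kappa^2$. Its error can therefore diverge under the assumptions of Theorem 1 of \cite{W}, even for Gaussian noise. When $p$ is polynomial in $n$ and $\rho/\kappa^2$ is polynomially small, no other choice of penalty improves the rate.

(3) For Student noise and a polynomial range of parameters, the exponent $2$ is optimal among polynomial time estimators, under a hardness hypothesis for sparse PCA. Under the learning with errors assumption, and for $k$ a small power of $n$, there is also a polynomial gap on individual designs.

The examples share one mechanism. A column may have one entry of order $\sqrt n$ and many entries of order $\kappa$. The large entries determine the $L_2$ geometry, but heavy tailed noise can imitate them. The difficulty of the problem is then decided by the small entries, which $L_2$ conditions hardly constrain.

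The closest statistical results concern well spread designs. These are sufficient for sparse regression with oblivious outliers \cite{DLN}. Chen and d'Orsi \cite{CD} showed that consistency can be impossible without spreadness, in a model without sparsity and with a noise law rescaled to the desired error. The effect of polynomial tails in the sparse sequence model was determined in \cite{CCNT}. Here the noise law in the lower bounds is fixed and known, and we find the exact dependence on $\kappa$.

The computational lower bounds of \cite{ZWJ,KKMR,BDT,GVV} for sparse regression use ill conditioned designs, or a regime in which $\beta$ is not identifiable. Those of \cite{BB,DGK} use adversarial contamination or a small fraction of clean observations. Ours use nearly isometric designs and i.i.d.\ noise that may have any fixed number of finite moments.

Section 2 describes the designs. Section 3 gives the rates of estimation, and Section 4 treats polynomial time estimators. The proofs are in Section 5.

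\section{Choice of Design}

Below, $c$ and $C$ denote positive constants that may depend on fixed parameters, but not on $n,p,k,\kappa$ or $a$. ``With high probability'' means with probability tending to one.

\subsection{Conditions on design matrix $X$}

Let $L=(c_*+1)/(c_*-1)$. The cone used in \cite{W} is
\[
\Delta=\{h\in R^p:\ \|h_{T^c}\|_1\le L\|h_T\|_1\text{ for some $T$ with }|T|\le k\}.
\]
It contains all $2k$ sparse vectors, and its elements satisfy $\|h\|_1\le(1+L)\sqrt k\|h\|_2$. Fix any $0<\delta\le1/2$. Let $\mathcal X(\kappa)$ be the set of $n\times p$ matrices with columns of length $\sqrt n$ such that, for all $h\in\Delta$,
\begin{gather}
(1-\delta)\|h\|_2\le\|Xh\|_2/\sqrt n\le(1+\delta)\|h\|_2,\label{rip}\\
\|Xh\|_1\ge\kappa n\|h\|_2.\label{l1re}
\end{gather}

\begin{remark}\label{compare}
The constant $\kappa_k^l$ of \cite{W} has $\|h_T\|_2$ in place of $\|h\|_2$. The best $\kappa$ in (\ref{l1re}) lies between $\kappa_k^l/\sqrt{1+L}$ and $\kappa_k^l$. On $\mathcal X(\kappa)$, the other constants of that paper satisfy $\eta_k^l\ge1-\delta$ and $\lambda_k^u\le(1+\delta)^2$, where $\lambda_k^u$ is normalized by $n$ as in its proofs. So every $X\in\mathcal X(\kappa)$ meets the design assumptions of Theorem 1 of \cite{W} when $\kappa\ge C\rho$.
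\end{remark}

\subsection{Construction from blocks}

Put
\[
q=\lfloor n/4\rfloor,\qquad \zeta=\frac{\delta}{2L+4},\qquad \|h\|_*=\|h\|_2+\frac{\|h\|_1}{\sqrt k}.
\]
Let $\kappa_0\le\zeta/20$ be a small enough constant. Call a matrix $G$ of any size \emph{admissible at level $\kappa$} if its columns have length $\sqrt n$ and, for all $h$,
\begin{gather}
\big|\|Gh\|_2/\sqrt n-\|h\|_2\big|\le2\zeta\|h\|_*,\label{adm2}\\
\|Gh\|_1\ge2\kappa n\big(\|h\|_2-\zeta\|h\|_1/\sqrt k\big).\label{adm1}
\end{gather}
For a matrix $B$ with columns $B_j$, its \emph{completion} is $\binom AB$, where $A$ is diagonal with $A_{jj}=(n-\|B_j\|_2^2)^{1/2}$.

\begin{lemma}\label{blocks}
Let $\kappa\le\kappa_0$, and let $W$ be a $q\times d$ matrix of independent random signs, $d\le p$.

(a) With high probability the \emph{sign block} $\sqrt{n/q}\,W$ is admissible at level $1/9$, and hence at level $\kappa$.

(b) With high probability $B=20\kappa W$ satisfies (\ref{adm1}) and
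\begin{equation}\label{weak}
\|Bh\|_2\le10\kappa\sqrt n\,\|h\|_*\quad\text{for all }h.
\end{equation}

(c) If a matrix $B$ satisfies (\ref{adm1}) and $\|Bh\|_2\le\zeta\sqrt n\|h\|_*$ for all $h$, then its completion is admissible at level $\kappa$, and $\sqrt n/2\le A_{jj}\le\sqrt n$.

(d) An $n\times p$ block diagonal matrix whose blocks are admissible at level $\kappa$, possibly padded with zero rows, belongs to $\mathcal X(\kappa)$.
\end{lemma}

\section{Rates of Estimation}

\subsection{An Important Lemma}

The next lemma says that Student noise hides the support of $\beta$, even from an observer with some side information. Let $f$ be the $t_\nu$ density and $K=\sup|f'/f|<\infty$.

Suppose the first $q$ columns of $X$ consist of matrices $A$, $B$ and $R$ stacked on each other, together with zero rows. Here $A$ is diagonal with entries in $[\sqrt n/2,\sqrt n]$, $B$ satisfies (\ref{weak}), and $R$ may be empty. Among these columns form $k$ disjoint groups of size $M=\lfloor q/k\rfloor$. Independently for each group $l$, draw a uniform index $J_l$ in the group and an amplitude $t_l$ from a law $\mu$ on $[b,2b]$. Set $\beta_{J_l}=t_l/\sqrt n$, and let all other coordinates be zero.

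\begin{lemma}\label{hide}
Let the noise be i.i.d.\ $t_\nu$ and let $0<\theta<1/4$. Assume that

(i) $\int f(y-wt)\,\mu(dt)\le M^{1-4\theta}f(y)$ for all $y$ and all $w\in[1/2,1]$;

(ii) $b\le b_0:=\sqrt{\theta\log M}/(60K\kappa)$;

(iii) $R\beta$ takes at most $M^{\theta k}$ values.

\noindent Then every estimator $\tilde\beta$ satisfies
\[
P\Big(\|\tilde\beta-\beta\|_2\le b\sqrt{\theta k/(2n)}\Big)\le M^{-\theta k/2}+(2M^{-\theta})^k .
\]
\end{lemma}

\subsection{Main Theorems}

We begin with the lower bound for all estimators.

\begin{theorem}\label{lower}
Fix $\nu\ge1$ and $0<\epsilon<1$. Let the noise be i.i.d.\ $t_\nu$ and let $0<\kappa\le\kappa_0$. There are designs $X\in\mathcal X(\kappa)$ such that
\[
\inf_{\tilde\beta}\sup_{\|\beta\|_0\le k}P\left(\|\tilde\beta-\beta\|_2\ge c\sqrt{\frac kn}\,\min\Big\{\frac{\sqrt{\log(n/k)}}{\kappa},\Big(\frac nk\Big)^{\frac{1-\epsilon}{\nu}}\Big\}\right)\to1 .
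\]
For Cauchy noise, $\kappa\ge\rho$ and $\log p=O(\log(n/k))$, the threshold is at least $c\rho/\kappa$.
\end{theorem}

To match this bound, we count signs of residuals. The construction is a variant of regression depth \cite{RH,G}, with the local normalization of multiscale sign tests \cite{DJ}. Let $H=4k\log p$, and let $\mathcal E$ be the family of sets $\{i:x_i'h\ge t\}$ with $\|h\|_0\le2k$ and $t$ real. Call $\gamma$ \emph{balanced} if, for every $E\in\mathcal E$, both
\[
\#\{i\in E:y_i\ge x_i'\gamma\}\quad\text{and}\quad\#\{i\in E:y_i\le x_i'\gamma\}
\]
are at least $|E|/2-\sqrt{H|E|}$. Let $\check\beta$ be any balanced $k$ sparse vector, or zero if there is none. We do not claim that $\check\beta$ can be computed efficiently.

\begin{theorem}\label{sign}
Assume (\ref{scale}), $X\in\mathcal X(\kappa)$ and $\kappa\ge102\rho$. For every $k$ sparse $\beta$, with probability at least $1-4p^{-2k}$,
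\[
\|\check\beta-\beta\|_2\le\frac{272\,\rho}{a\kappa}.
\]
\end{theorem}

For the $L_1$ PLAD estimator the exponent of $\kappa$ is different. The following upper bound uses the standard contraction method, as in \cite{BC}. It recovers the order claimed in \cite{W} when $\kappa$ is bounded away from zero, and it does not need (\ref{rip}).

\begin{theorem}\label{ladup}
Assume (\ref{scale}), (\ref{l1re}) and $\kappa\ge8C_1\rho$, where $C_1=2c_*+8(1+L)$. For every $k$ sparse $\beta$, with probability at least $1-4/p$,
\[
\|\hat\beta_{\lambda_0}-\beta\|_2\le\frac{16C_1\rho}{a\kappa^2}.
\]
\end{theorem}

\begin{theorem}\label{ladlow}
Let the noise be i.i.d.\ $N(0,1)$ or $t_\nu$. Let $0<\kappa\le\kappa_0$ and $x=x_n\ge2$. There are $X\in\mathcal X(\kappa)$ and a $k$ sparse $\beta$ such that, with probability at least $1-C\kappa^2-o(1)$, the following hold for all minimizers.

(i) $\|\hat\beta_\lambda-\beta\|_2\ge c\,x\sqrt{k/n}\,/\kappa^2$ for every $\lambda\ge x\sqrt n$.

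(ii) If $x\le\frac12\sqrt{\log n}$, then $\|\hat\beta_\lambda-\beta\|_2\ge c\,e^{-3x^2}$ for every $0\le\lambda\le x\sqrt n$.
\end{theorem}

Taking $x=2c_*\sqrt{\log p}$ shows that Theorem \ref{ladup} is sharp. For $\kappa=C\rho$ the error is at least $c/\rho\to\infty$, which by Remark \ref{compare} contradicts Theorem 1 of \cite{W}. With Gaussian noise, the lasso has error $O(\rho)$ on the same design.

\begin{remark}
The step that fails in \cite{W} is the second case of its Lemma 7. That case asserts $\sum_i|v_i|(|v_i|\wedge U)\ge\|v\|_2^2$ when $\|v\|_1<nU/2$. The inequality is false as soon as some $|v_i|$ exceeds $U$.
\end{remark}

\begin{remark}
Theorem \ref{ladlow} holds for all $\lambda$ at once, so it covers penalties chosen with knowledge of the data and of $\beta$. Suppose $\log p=O(\log n)$ and $\rho/\kappa^2\le n^{-\epsilon}$ for a fixed $\epsilon\in(0,1/2)$. Then $x=\sqrt{(\epsilon/3)\log n}$ gives error at least $c\rho/\kappa^2$ for every penalty. If $\kappa\le(k/n)^{1/4}$, then $x=2$ shows that no penalty gives consistency. In contrast, $\check\beta$ is consistent whenever $\kappa/\rho\to\infty$.
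\end{remark}

\section{Polynomial Time Estimators}

The $L_1$ PLAD estimator is a linear program. We now ask whether another efficient method can reach the minimax rate. Both lower bounds in this section are conditional. Algorithms may be randomized, may know $k,\kappa,\nu$, and read polynomially many binary digits of each input. We describe the reductions with real numbers, it being understood that they are carried out to that accuracy.

\subsection{The exponent of $\kappa$}

\noindent\textbf{Hypothesis NS.} \emph{Fix any $\alpha\in(0,1/2)$ and $\eta\in(0,1)$. Let $d=k^2$, $m=\lfloor k^{2-\eta}\rfloor$ and $\sigma=k^{-\alpha}$. Let $u=1_S/\sqrt k$ for a uniform $k$ element subset $S$ of $\{1,\dots,d\}$. No polynomial time test distinguishes $m$ samples of $N(0,I_d)$ from $m$ samples of $N(0,I_d-(1-\sigma^2)uu')$ with both error probabilities tending to zero.}

\medskip
This is the near critical negative spike problem of \cite{KKMR}; see also \cite{BDT}. We take $u$ nonnegative, which is formally a stronger hypothesis than the version with random signs.

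\begin{remark}
The low degree evidence extends to nonnegative $u$. Let $S'$ be an independent copy of $S$. By the spiked Wishart formula of \cite{BKW}, the squared norm of the likelihood ratio projected on polynomials of degree $2\ell$ is at most
\[
\sum_{j=0}^{\ell}\frac{(m+\ell)^j}{j!}\,E\big(|S\cap S'|/k\big)^{2j}.
\]
The factorial moments of $|S\cap S'|$ are at most one, so its moment of order $2j$ is at most $(2j)^{2j}$. The $j$th term is thus at most $(4e\ell(m+\ell)/k^2)^j$, and the sum tends to one for $\ell=o(k^\eta)$.
\end{remark}

\begin{theorem}\label{ns}
Assume Hypothesis NS. Fix $\nu\ge1$, $0<\alpha<1/2$, $\epsilon>0$ and integers $s'\ge s\ge\nu+3$. Let $\kappa=k^{-\alpha}$, $n=k^s$, $p=k^{s'}$, and let the noise be i.i.d.\ $t_\nu$. No polynomial time estimator satisfies
\[
\inf_{X\in\mathcal X(\kappa)}\ \inf_{\|\beta\|_0\le k}P\big(\|\tilde\beta-\beta\|_2\le\rho/\kappa^{2-\epsilon}\big)\to1 .
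\]
\end{theorem}

In this range, Theorems \ref{lower} and \ref{sign} give the minimax rate $\rho/\kappa$ for every $\nu$. So under the hypothesis, the $L_1$ PLAD estimator has the best exponent available in polynomial time, and that exponent is not minimax.

\subsection{A gap on individual designs}

The second result rests on a standard cryptographic assumption, learning with errors (LWE). Regev \cite{R} based it on the worst case quantum hardness of approximating lattice problems within polynomial factors.

\medskip
\noindent\textbf{Hypothesis LWE.} \emph{Fix any integer $s\ge2$ and primes $Q\in[k^s,2k^s]$. Let $\xi,F_1,F_2,\dots$ be independent and uniform on $\mathbb Z_Q^k$, and let $e_j$ be independent $N(0,k)$ variables rounded to integers. Given polynomially many pairs $(F_j,\ \xi'F_j+e_j \bmod Q)$, a polynomial time algorithm distinguishes them from uniform pairs only with advantage $k^{-\omega(1)}$.}

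\begin{theorem}\label{lwe}
Fix $\nu\ge1$, $0<\alpha<1/(\nu+1)$ and $\epsilon>0$. Let $s$ be a large enough integer, $n=p=k^{s^2}$ and $\kappa=n^{-\alpha}$. Let the noise be i.i.d.\ $t_\nu$. There is a random design $X$, lying in $\mathcal X(\kappa)$ with high probability, with the following properties.

(i) Some estimator has error at most $n^{-1/2+\epsilon}$ with high probability, uniformly over all $k$ sparse $\beta$.

(ii) Under Hypothesis LWE, there is a random $k$ sparse $\beta$, independent of $X$, for which every polynomial time estimator has error at least $c\rho/\kappa\ge n^{-1/2+\alpha}$ with high probability.
\end{theorem}

For Cauchy noise, $\alpha$ can be arbitrarily close to $1/2$. The gap is then nearly a factor $\sqrt n$.

We do not determine the minimax rate when $\log p$ is of larger order than $\log(n/k)$, or the best polynomial time rate outside the range of Theorem \ref{ns}.

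\section{Proofs}

We take $n$ large, so that $q\ge n/5$ and $k$ is small compared with $q$. For a vector $v$ indexed by a set of rows, and $z$ restricted to those rows, write $I=\mathrm{sign}(z)$ and
\begin{equation}\label{D}
D(v)=\|z-v\|_1-\|z\|_1=-I'v+2\sum_i(I_iv_i-|z_i|)_+ .
\end{equation}

\subsection{Technical Lemmas}

We use symmetrization and contraction in the following form \cite[Lemma 6.3 and Theorem 4.12]{LT}. Let $(\varphi_i,v_i)$ be independent pairs, each consisting of a $1$-Lipschitz function vanishing at zero and a vector. Let $\varepsilon_i$ be independent random signs. For convex increasing $\Psi$,
\begin{equation}\label{contr}
E\Psi\Big(\sup_{\|h\|_1\le r}\Big|\sum_i\big(\varphi_i(v_i'h)-E\varphi_i(v_i'h)\big)\Big|\Big)\le E\Psi\Big(4r\Big\|\sum_i\varepsilon_iv_i\Big\|_\infty\Big).
\end{equation}

\begin{lemma}\label{random}
Let $W$ be an $m\times d$ matrix of independent signs or standard normal variables, $d\le p$. Let $V=W\Sigma^{1/2}$, where the eigenvalues of $\Sigma$ lie in $[\sigma^2,1]$. If $k\log p=o(m\sigma^2)$, then with high probability, for all $h$,
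\[
\Big|\frac{\|Vh\|_2}{\sqrt m}-\|\Sigma^{1/2}h\|_2\Big|\le\zeta\frac{\|h\|_1}{\sqrt k},\qquad
\frac{\|Vh\|_1}{m}\ge\frac\sigma2\Big(\|h\|_2-\zeta\frac{\|h\|_1}{\sqrt k}\Big).
\]
\end{lemma}

\noindent\textbf{Proof.} The matrix deviation inequality \cite{LMPV} states that, for a bounded set $\mathcal T$ and a standard normal vector $g$,
\[
E\sup_{v\in\mathcal T}\big|\|Wv\|_2-\sqrt m\|v\|_2\big|\le C\,E\sup_{v\in\mathcal T}|g'v|.
\]
For $\mathcal T=\{\Sigma^{1/2}h:\|h\|_1\le1\}$, the right side is at most $C\sqrt{\log p}$. By (\ref{contr}),
\[
E\sup_{\|h\|_1\le1}\big|\|Vh\|_1-E\|Vh\|_1\big|\le C\sqrt{m\log p}.
\]
Also $E\|Vh\|_1\ge m\sigma\|h\|_2/2$, by Khintchine's inequality in the case of signs. Markov's inequality and homogeneity give both claims. \hfill$\blacksquare$

\begin{lemma}\label{student}
For $b\ge1$, $1/2\le w\le1$ and all real $y,v$, the $t_\nu$ density satisfies
\begin{gather}
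f(y-wb)\le Cb^{\nu+1}f(y),\label{point}\\
\frac1b\int_b^{2b}f(y-wt)\,dt\le Cb^\nu f(y),\label{mix}\\
\int f(t-v)^2/f(t)\,dt\le e^{K^2v^2}.\label{chi}
\end{gather}
\end{lemma}

\noindent\textbf{Proof.} If $|y|>4b$, a shift by at most $2b$ increases $f(y)$ by a factor at most $2^{\nu+1}$. If $|y|\le4b$, then $f(y)\ge cb^{-\nu-1}$, while the left sides of (\ref{point}) and (\ref{mix}) are at most $1$ and $2/b$. For (\ref{chi}), the ratio $f(t-v)/f(t)$ has mean one under $f$ and lies in $[e^{-K|v|},e^{K|v|}]$. Its second moment is therefore at most $2\cosh(Kv)-1\le e^{K^2v^2}$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{blocks}}

Parts (a) and (b) follow from Lemma \ref{random} with identity covariance and $m=q\in[n/5,n/4]$.

In (c), $\|B_j\|_2\le2\zeta\sqrt n$, so $(1-2\zeta)\sqrt n\le A_{jj}\le\sqrt n$. The completion $G$ satisfies $\|Ah\|_2\le\|Gh\|_2\le\|Ah\|_2+\|Bh\|_2$, which gives (\ref{adm2}). It inherits (\ref{adm1}) from $B$.

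For (d), split $h$ into parts $h^{(j)}$ according to the blocks. Minkowski's inequality gives $\sum_j\|h^{(j)}\|_*^2\le\|h\|_*^2$, and clearly $\sum_j\|h^{(j)}\|_2\ge\|h\|_2$. Hence the whole matrix is admissible. On $\Delta$ we have $2\zeta\|h\|_*\le\delta\|h\|_2$ and $\zeta\|h\|_1/\sqrt k\le\|h\|_2/4$. This gives (\ref{rip}) and (\ref{l1re}).

\subsection{Proof of Lemma \ref{hide} and Theorem \ref{lower}}

Let $\tilde J_l$ be the position of a largest coordinate of $\tilde\beta$ in group $l$. If $\tilde J_l\ne J_l$, this group contributes at least $b^2/(2n)$ to the squared error. So it is enough to bound the probability of \emph{success}, meaning that $\tilde J$ and $J$ agree in at least $(1-\theta)k$ places.

Let $Y^A,Y^B$ be the responses in the rows of $A$ and $B$, and let $P_0$ be their law when $\beta=0$. Given $(J,t)$, their likelihood ratio with respect to $P_0$ is a product $\Lambda_A\Lambda_B$. By (\ref{weak}), $\|B\beta\|_2\le40\kappa b\sqrt k$. So (\ref{chi}) and (ii) give
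\[
P(\Lambda_B>M^{\theta k}\mid J,t)\le M^{-\theta k}E_0\Lambda_B^2\le M^{-\theta k}e^{1600K^2\kappa^2b^2k}\le M^{-\theta k/2}.
\]

The guess $\tilde J$ is a function of $Y^A$, $Y^B$, $R\beta$ and independent randomness, which includes the remaining noise. Condition on this randomness. For each possible value $r$ of $R\beta$, let $\mathcal S(J,r)$ be the event of success when $r$ is used in place of $R\beta$. This event does not involve $t$. By (i), $E_t\Lambda_A\le M^{(1-4\theta)k}$ pointwise. For fixed $Y^A,Y^B,r$, a uniform $J$ gives success with probability at most $2^kM^{-(1-\theta)k}$. Therefore
\begin{align*}
P(\text{success},\ \Lambda_B\le M^{\theta k})&\le M^{\theta k}\sum_rE_JE_0\big[1_{\mathcal S(J,r)}E_t\Lambda_A\big]\\
&\le M^{2\theta k}M^{(1-4\theta)k}\,2^kM^{-(1-\theta)k}=(2M^{-\theta})^k .
\end{align*}
This proves the lemma.

For the theorem, let $X$ have two blocks. The first is the completion of a $q\times q$ matrix $B$ from Lemma \ref{blocks}(b). The second is an admissible sign block with $p-q$ columns. Take $\theta=\epsilon/5$, $b=\min\{b_0,M^{(1-\epsilon)/\nu}\}$, and $\mu$ uniform on $[b,2b]$. Since $M\asymp n/k\to\infty$, condition (i) follows from (\ref{mix}). Lemma \ref{hide} with empty $R$ gives the first claim. For the second, take $\epsilon=1/2$ and note that $\kappa\ge\rho$ implies $\sqrt{\log(n/k)}/\kappa\le\sqrt{n/k}$.

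\subsection{Proof of Theorem \ref{sign}}

Halfspaces in dimension $2k$ have VC dimension $2k+1$. Sauer's lemma gives $|\mathcal E|\le p^{2k}(n+1)^{2k+1}\le p^{6k}$.

For $N\ge144H$, put $t_N=24\sqrt{H/N}/a\le2/a$. By (\ref{scale}), each of $P(z_i\ge t_N)$ and $P(z_i\le-t_N)$ is at most $1/2-at_N/8=1/2-3\sqrt{H/N}$. By Hoeffding's inequality, a sum of $N$ independent indicators deviates from its mean by $\sqrt{HN}$ in a given direction with probability at most $e^{-2H}=p^{-8k}$. So with probability at least $1-4p^{-2k}$, the vector $\beta$ is balanced and
\begin{equation}\label{few}
\#\{i\in E:\pm z_i\ge t_N\}\le N/2-2\sqrt{HN}
\end{equation}
for both signs and all $E\in\mathcal E$ with $N=|E|\ge144H$.

On this event let $h=\check\beta-\beta$ and $v=Xh$. Let $t$ be the $j$th largest of the $|v_i|$, where $j>288H$, and suppose $t>0$. One of the sets $\{i:v_i\ge t\}$ and $\{i:-v_i\ge t\}$ has size $N\ge j/2$, and both belong to $\mathcal E$. By symmetry suppose it is the first. Since $\check\beta$ is balanced, at least $N/2-\sqrt{HN}$ of its elements satisfy $z_i\ge v_i\ge t$. By (\ref{few}) this forces
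\[
t<t_N\le34\sqrt{H/j}\,/a .
\]
Sum this bound over $j>288H$, and apply the Cauchy--Schwarz inequality to the larger entries. Since $\sqrt H=2\rho\sqrt n$, we get
\[
\kappa n\|h\|_2\le\|v\|_1\le17\sqrt H\|v\|_2+\frac{68\sqrt{Hn}}a\le51\rho n\|h\|_2+\frac{136\rho n}a .
\]
The result follows because $51\rho\le\kappa/2$.

\subsection{Proof of Theorem \ref{ladup}}

Let $h=\hat\beta_{\lambda_0}-\beta$ and let $T$ be the support of $\beta$. With probability at least $1-2/p$ we have $\|X'I\|_\infty\le\lambda_0/c_*$, by Hoeffding's inequality. Then, as in \cite{W},
\[
-\lambda_0\|h\|_1/c_*\le D(Xh)\le\lambda_0(\|h_T\|_1-\|h_{T^c}\|_1),
\]
so $h\in\Delta$.

Put $t=16C_1\rho/(a\kappa^2)$, $r=(1+L)\sqrt k\,t$ and $Z=\sup_{\|g\|_1\le r}|D(Xg)-ED(Xg)|$. By (\ref{contr}), $Ee^{uZ}\le2pe^{8u^2r^2n}$ for all $u>0$. Hence $Z\le8r\sqrt{n\log p}$ with probability at least $1-2/p$.

Suppose both events hold and $\|h\|_2>t$. Let $g=th/\|h\|_2\in\Delta$. By convexity, the objective at $\beta+g$ is at most its value at $\beta$, so $D(Xg)\le\lambda_0\sqrt k\,t$. Writing $\bar D(v)=ED(v)$ for fixed $v$, we obtain $\bar D(Xg)\le C_1n\rho t$.

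On the other hand, (\ref{scale}) gives $\bar D(v)\ge\sum_i\phi(|v_i|)$, where
\[
\phi(u)=\int_0^u\Big(1-\frac2{2+aw}\Big)dw .
\]
This function is convex and increasing, and $\phi(u)\ge au^2/8$ for $u\le2/a$. Our assumption gives $\kappa t\le2/a$. By Jensen's inequality and (\ref{l1re}),
\[
\bar D(Xg)\ge n\phi(\kappa t)\ge na\kappa^2t^2/8=2C_1n\rho t,
\]
a contradiction.

\subsection{Proof of Theorem \ref{ladlow}}

Use three independent blocks. The first is the completion of $B=20\kappa W$ with $k$ columns. The second is a $q\times q$ sign block $G$. The third is a sign block with $p-q-k$ columns. This design lies in $\mathcal X(\kappa)$ with high probability. It suffices to prove the claims for the random design and then fix a realization. Put
\[
t=160^{-2}\,x\sqrt{k/n}\,/\kappa^2 .
\]
Let $\beta$ equal $8t/\sqrt k$ on the first $k$ coordinates and zero elsewhere. The minimization separates over the blocks. In the block under discussion, let $F(h)$ be the objective at $\beta+h$ minus the objective at $\beta$.

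The noise is symmetric and $|z_i|$ has density at most one. So, given the design and $I$, the last term of (\ref{D}) has mean at most $\|v\|_2^2$ and variance at most $4\|v\|_2^2$. For $v$ not depending on $z$, both the mean and the variance of $D(v)$ are at most $\|v\|_2^2$.

(i) Consider the first block and $\lambda\ge x\sqrt n\ge2\sqrt n$. Since $E\|B'I\|_2^2\le100\kappa^2nk$, we have $\|B'I\|_2\le\sqrt{nk}$ with probability at least $1-100\kappa^2$. Then for all $\|h\|_2\le t$,
\[
F(h)\ge-\|Ah\|_1-I'Bh-\lambda\|h\|_1\ge-2\lambda\sqrt k\,t .
\]
Now take $h^*=-\beta$. By (\ref{weak}), $\|Bh^*\|_2^2\le160^2\kappa^2nt^2=x\sqrt{nk}\,t$. By Chebyshev's inequality, $D(Bh^*)\le(x+1)\sqrt{nk}\,t$ with probability at least $1-160^2\kappa^2$. In that case
\[
F(h^*)\le8t\sqrt k(\sqrt n-\lambda)+D(Bh^*)\le-\tfrac52\lambda\sqrt k\,t .
\]
So every minimizer has $\|h\|_2>t$. The events used do not depend on $\lambda$.

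(ii) Consider the second block, where $\beta=0$, and let $g=G'I$. The variables $g_j/\sqrt n$ are independent standardized sums of $q$ signs. By Cram\'er's moderate deviation theorem,
\[
P(g_j\ge2x\sqrt n)=(1+o(1))(1-\Phi(2x))\ge2e^{-3x^2}
\]
for $2\le x\le\frac12\sqrt{\log n}$. Put $N=\lceil qe^{-3x^2}\rceil$, which tends to infinity. With high probability there is a set $J$ of $N$ indices with $g_j\ge2x\sqrt n$; take the first $N$ such indices. The spectral norm of a square sign matrix is $(2+o_P(1))\sqrt q$, so $\|G\|\le3\sqrt n$ with high probability.

Let $h^*=1_J/(18\sqrt n)$. It depends only on $G$ and $I$, and $\|Gh^*\|_2^2\le N/36$. By Chebyshev's inequality, the last term of (\ref{D}) at $v=Gh^*$ is at most $N/18$ with high probability. Then for all $\lambda\le x\sqrt n$,
\[
F(h^*)\le(-2x+x+1)N/18\le-N/18 .
\]
For every $h$ we have $F(h)\ge-g'h\ge-3\sqrt{nq}\,\|h\|_2$. So every minimizer satisfies $\|h\|_2\ge N/(54\sqrt{nq})\ge e^{-3x^2}/125$.

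\subsection{Proof of Theorem \ref{ns}}

Suppose such an estimator exists. We may assume $\epsilon<1$. Put
\[
\eta=\alpha\epsilon/4,\qquad \sigma=k^{-\alpha+\eta},\qquad \tau=k^{-\eta/2},\qquad d=k^2,\qquad m=\lfloor k^{2-\eta}\rfloor .
\]
Then $k\log p=o(m\sigma^2)$. We construct a test that violates Hypothesis NS with parameters $\alpha-\eta$ and $\eta$.

For each index $j_0\le d$, we turn the $m\times d$ sample matrix into a regression problem. The construction does not use $S$. We analyze it under the spiked law, for fixed $S$ and $j_0\in S$. The first step, regressing one coordinate on the others, comes from \cite{BPP,KKMR,BDT}. The remaining steps embed this ill conditioned Gaussian problem in a nearly isometric problem with Student noise.

\medskip\noindent\emph{Step 1: a Gaussian regression.}
Remove column $j_0$ and call the other $d-1$ columns original. Append $q-d+1$ fresh standard normal columns, and permute all $q$ columns uniformly. Call the result $V$, and let $T$ be the set of positions of $S\setminus\{j_0\}$. Given $T$, the rows of $V$ are Gaussian with covariance eigenvalues in $[\sigma^2,1]$.

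Let $\psi=(\sigma^{-2}-1)/k\to0$. The inverse of the spiked covariance is $I_d+\psi1_S1_S'$. Hence column $j_0$ multiplied by $-\sqrt{1+\psi}$ equals
\[
w=\omega V1_T+g,\qquad \omega=\psi/\sqrt{1+\psi},
\]
where $g$ is standard normal and independent of $(V,T)$.

\medskip\noindent\emph{Step 2: the design.}
Let $r=\lfloor q/m\rfloor$ and let $B$ consist of $r$ stacked copies of $\tau V$. By Lemma \ref{random}, with high probability $\|Bh\|_2\le\tau\sqrt n\|h\|_*$ for all $h$. On the same event $B$ satisfies (\ref{adm1}), because $\tau\sigma/\kappa\to\infty$. Let $X$ consist of the completion $\binom AB$ and a sign block with $p-q$ columns. By Lemma \ref{blocks}, $X\in\mathcal X(\kappa)$ with high probability. We will simulate responses for
\[
\beta=\frac b{\sqrt n}1_T,\qquad b=\frac{\omega\sqrt n}{\tau\sqrt{2r}}\asymp\frac{\sqrt m}{k\sigma^2\tau}\asymp k^{-2\eta}\kappa^{-2}.
\]
Rows outside $A$ and $B$ receive pure noise.

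\medskip\noindent\emph{Step 3: responses in the rows of $B$.}
The $r$ copies of row $i$ share the signal $\mu_i=\omega(V1_T)_i/\sqrt{2r}$, and we hold $w_i/\sqrt{2r}\sim N(\mu_i,1/(2r))$. Draw independent $\xi_1,\dots,\xi_r\sim\chi^2_\nu/\nu$ and let $\Xi$ be their sum. Since $m/r\to0$, Chebyshev's inequality shows that $\Xi\le2r$ for all $i$ with high probability. On this event, add independent Gaussian noise to obtain $\bar y\sim N(\mu_i,1/\Xi)$. Draw independent $e_l\sim N(0,1/\xi_l)$ and output
\[
\bar y+e_l-\Xi^{-1}\sum_{l'}\xi_{l'}e_{l'},\qquad l=1,\dots,r .
\]
The weighted mean of the $e_l$ is $N(0,1/\Xi)$ and is independent of the deviations from it. So given the $\xi_l$, the outputs are independent $N(\mu_i,1/\xi_l)$ variables. Up to total variation $o(1)$ over all rows, the responses are thus $B\beta$ plus i.i.d.\ $t_\nu$ noise.

\medskip\noindent\emph{Step 4: responses in the rows of $A$.}
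Row $j$ should have density $f_j=f(\cdot-A_{jj}b/\sqrt n)$ if $j\in T$, and density $f$ otherwise. We achieve this without knowing $T$ by letting all other original columns look like outliers. By (\ref{point}), $\pi f_j\le f$ for $\pi=cb^{-\nu-1}\le1/2$. Since $s>2+2\alpha(\nu+1)$, we have $\pi q/d\to\infty$.

Draw $N\sim\mathrm{Bin}(q-k+1,\pi)$. With high probability $N\ge d-k$. Mark all original columns and $N-(d-k)$ of the fresh columns. Draw response $j$ from $f_j$ if column $j$ is marked. Otherwise draw it from $(f-\pi f_j)/(1-\pi)$, by rejection sampling.

Every column in $T$ is marked. The columns outside $T$, whether original or fresh, are i.i.d.\ standard normal and independent of $(V_T,w)$. Because of the uniform permutation, the marked ones form a uniform subset of size $N$ of the complement of $T$, given $(V,w,T)$. Up to total variation $o(1)$, these marks are therefore independent Bernoulli$(\pi)$ variables. Averaging over them gives independent responses with density $f$ outside $T$, as required.

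\medskip\noindent\emph{Step 5: the test.}
By Steps 2--4, with high probability the estimator has error at most $\rho/\kappa^{2-\epsilon}$. This is $o(b\sqrt{k/n})$, because $2\eta<\alpha\epsilon$. Let $\tilde S$ consist of $j_0$ and the $k-1$ original columns with the largest estimated coefficients. Then $|\tilde S\cap S|=(1-o(1))k$.

Carry out the construction for every $j_0$, skipping that index if a step is undefined or the estimator exceeds its time bound. Reject the null if, for some $j_0$, the root mean square of the samples in direction $1_{\tilde S}/\sqrt k$ is below $1/2$. The first inequality of Lemma \ref{random} holds for all directions at once. So with high probability these statistics are all at least $1-\zeta$ under the null, and one of them is at most $\zeta+o(1)$ under the spiked law. As $\zeta\le1/12$, this contradicts Hypothesis NS.

\subsection{Proof of Theorem \ref{lwe}}

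We add a few rows to the design of Theorem \ref{lower}. They determine the first $q$ coefficients accurately, but they cannot be efficiently distinguished from rows that carry little information. This use of a lossy mode of LWE follows \cite{GKPV,MP}.

Let $\theta=(1-\alpha(\nu+1))/5$ and $m=3sk$, and let $Q\in[k^s,2k^s]$ be prime. Let $U$ be an $m\times q$ matrix with independent uniform entries in $\{0,\dots,Q-1\}$, and put
\[
R=\frac{\sqrt n}{Qk^2}\,U .
\]
Whatever the entries of $U$, we have $\|Rh\|_2\le\sqrt{nm}\,\|h\|_1/k^2=o(\sqrt n)\|h\|_*$. Let $B=20\kappa W$ be $q\times q$. Let $X$ consist of the completion of $\binom BR$ and a sign block with $p-q$ columns. By Lemma \ref{blocks}, $X\in\mathcal X(\kappa)$ with high probability.

(i) We first show that, with high probability,
\begin{equation}\label{inj}
\|Uh\|_\infty\ge\|h\|_2/2\quad\text{for all $2k$ sparse }h .
\end{equation}
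A fixed $2k$ sparse unit vector has a coordinate of size at least $(2k)^{-1/2}$. Conditioning on the other columns of $U$ gives
\[
P(\|Uh\|_\infty\le1)\le\big((2\sqrt{2k}+1)/Q\big)^m\le k^{-3s(s-1)k}.
\]
On each support of size $2k$, take a net of the unit sphere with mesh $(2Q\sqrt{2k})^{-1}$. The nets have at most $(6qQ\sqrt{2k})^{2k}\le k^{2(s^2+s+1)k}$ points in total. For $s\ge6$, a union bound shows that with high probability $\|Uh\|_\infty>1$ at all of them. Moving to the nearest net point changes $\|Uh\|_\infty$ by at most $1/2$, so (\ref{inj}) follows.

Estimate the first $q$ coefficients by minimizing $\|Y^R-R\gamma\|_\infty$ over $k$ sparse $\gamma$, where $Y^R$ denotes the responses in the rows of $R$. With high probability the noise in these $m$ rows is bounded by $k^2$. The error $h$ then satisfies $\|Rh\|_\infty\le2k^2$, and (\ref{inj}) gives
\[
\|h\|_2\le4Qk^4/\sqrt n\le8n^{-1/2+(s+4)/s^2}.
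\]
The proof of Theorem \ref{sign} applies unchanged to the sign block, at level $1/9$, and estimates the other coefficients with error $O(\rho)$. For large $s$, the total error is at most $n^{-1/2+\epsilon}$.

(ii) Use the prior of Lemma \ref{hide} with $\mu$ the point mass at $b=b_0$. Here $M\ge k^{s^2-2}$ and $b^{\nu+1}=n^{1-5\theta+o(1)}$. So for large $s$, (\ref{point}) gives condition (i) of that lemma.

Replace $U$ by $\bar U=\Gamma F+Z\bmod Q$, with entries in $\{0,\dots,Q-1\}$. Here $\Gamma$ and $F$ are uniform matrices over $\mathbb Z_Q$ of sizes $m\times k$ and $k\times q$, and $Z$ has independent rounded $N(0,k)$ entries. With high probability all $|Z_{ij}|\le k$ and $B$ satisfies (\ref{weak}). Condition on such matrices.

Let $v$ be the indicator of the support of $\beta$. The residue of $\bar Uv$ modulo $Q$ is determined by $Fv\bmod Q$ and $Zv$. The entries of $\bar Uv$ lie in $[0,kQ)$. Hence $R\beta$ takes at most
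\[
Q^k(2k^2+1)^mk^m\le k^{(13s+1)k}\le M^{\theta k}
\]
values when $s$ is large. By Lemma \ref{hide}, on the design built from $\bar U$ every estimator has error above $b_0\sqrt{\theta k/(2n)}\ge c\rho/\kappa$ with high probability.

Replacing the $m$ rows one at a time, Hypothesis LWE shows that no polynomial time algorithm distinguishes $U$ from $\bar U$ with nonvanishing advantage. Given either matrix, one can in polynomial time build the design, draw $\beta$ and the noise, run a polynomial time estimator, and compare its error with $b_0\sqrt{\theta k/(2n)}$. The same lower bound therefore holds with high probability on the design built from $U$.

\end{document}
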